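# Separation in the strong extension and the main natural extension of a credal network: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider credal networks with finitely valued variables and separately specified convex local credal sets of strictly positive densities. Bronevich and Rozenberg state that d-separation implies epistemic independence in both the strong extension and the main natural extension of such a network. The second half of this statement is false, already for a chain of three binary variables. We give a short self-contained proof of what is true: d-separation implies independence in the strong extension, and the asymmetric AD-separation implies irrelevance in the main natural extension. Their Theorem 5.1 follows at full strength. We also prove that no weaker condition on the graph guarantees irrelevance in the main natural extension. Consequently, the original statement holds for all networks on a given graph if and only if that graph is transitive.

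**Keywords.** Credal networks, strong and natural extensions, epistemic irrelevance, d-separation, AD-separation

## 1. Introduction

In a Bayesian network, conditional independences can be read from the graph by the d-separation criterion [11]. A credal network [3] replaces each local probability distribution by a convex set of distributions, and these sets can be combined into a joint model in several ways. For each of them, one wants to know which independences the graph still guarantees.

Bronevich and Rozenberg [1] study two joint models. The strong extension is the convex hull of the Bayesian networks compatible with the local sets. The main natural extension consists of the distributions that obey the local constraints along every ordering of the nodes consistent with the graph. The main result announced in [1] is that, when lower probabilities are positive, both extensions preserve d-separation. It is derived from [1, Theorem 5.1], which treats a special configuration of the nodes.

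Much of this ground has been covered before. For the strong extension, Cozman [2, Theorem 1] deduced the result from the theorem for Bayesian networks. The main natural extension turns out to be the irrelevant natural extension of [3, 6], for which separation is known to depend on direction, even in trees [9, Sections 5 and 7]. An asymmetric separation criterion was proposed by Moral [10]. De Bock and de Cooman [5, 8] proved that such a criterion, AD-separation, implies irrelevance in this extension; see [6, Theorem 9]. Their result also covers zero probabilities, which neither [1] nor this paper does. Its proof goes through sets of desirable gambles and lower previsions. The survey [6] restates the theory in terms of probabilities, but omits the proofs because they depend on those frameworks.

Three questions arise:

1. Which part of the main result of [1] is correct?
2. Can that part be proved directly from the definitions?
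3. Is the corrected statement the best possible?

We answer them under the positivity assumption of [1]. **The announced result cannot be proved in full, because it is false for the main natural extension** (Example 4.1). Theorem 5.1 below gives its half on the strong extension unchanged, together with the correct replacement for the other half. Corollary 5.1 recovers [1, Theorem 5.1] with two of its hypotheses removed.

The simplification lies in the treatment of the natural extension. We write down one density, formula (5), and check it using only convexity and the chain rule. We need no gambles, separating hyperplanes, products of credal sets or marginalisation theorems for subnetworks. For the strong extension, our argument is in substance Cozman's, with the classical part proved in place. No result from the literature is used in any proof. Finally, Theorem 5.2 shows that AD-separation cannot be weakened. We know of no earlier proof of this converse.

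Section 2 turns separation into a partition of the nodes, and Section 3 recalls irrelevance and independence. Section 4 describes the two extensions and gives the counterexample. Section 5 contains the main proofs.

## 2. Bayesian networks and separation

Let $G$ be a directed acyclic graph on a set $V$ of $n$ nodes, and let $pa(v)$ be the set of parents of $v$. The *tail* of an arc $u\to v$ is $u$. We write $u\le v$ if a directed path, possibly trivial, leads from $u$ to $v$, and $u<v$ if also $u\ne v$. Put
$$an(Y)=\{u : u\le v \text{ for some } v\in Y\}.$$
A set $Y$ is *ancestral* if $an(Y)=Y$.

Each node $v$ carries a random variable $X_v$ with finitely many values. An instantiation of $X_Y=(X_v)_{v\in Y}$ is denoted by $x_Y$, and so is the event $\{X_Y=x_Y\}$. A Bayesian network on $G$ has the joint density
$$p(x)=\prod_{v\in V}\theta_v(x_v\mid x_{pa(v)}), \tag{1}$$
where the $\theta_v$ are conditional densities.

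Throughout, $A,B,C$ are pairwise disjoint sets of nodes with $B,C\neq\emptyset$, and
$$W=an(A\cup B\cup C).$$
A *path from $B$ to $C$* is a sequence of distinct nodes $v_0\in B,\ v_1,\dots,\ v_m\in C$ in which consecutive nodes are joined by an arc in either direction. An inner node $v_i$ is a *collider* if $v_{i-1}\to v_i\leftarrow v_{i+1}$.

**Definition 2.1.** A path from $B$ to $C$ is

a) *d-blocked* if it has a collider outside $an(A)$, or an inner non-collider in $A$;

b) *AD-blocked* if it has a collider outside $an(A)$, or an inner node $v_i\in A$ with $v_i\to v_{i-1}$.

If all paths from $B$ to $C$ are d-blocked, then $B$ and $C$ are *d-separated* by $A$. If all are AD-blocked, then $C$ is *AD-separated from* $B$ by $A$.

Thus AD-separation implies d-separation. The difference is that a chain through a node of $A$ counts as an AD-block only if it points towards $B$.

**Definition 2.2.** A *cut* is a partition $(K,L)$ of $W$ with $B\subseteq K$ and $C\subseteq L$ such that every arc between $K$ and $L$ has its tail in $A$. The cut is *one-way* if no arc leads from $K$ to $L$, or equivalently, if $L$ is ancestral.

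The next lemma is essentially known: compare [4, Theorem 4.1] for a) and [6, Proposition 8] for b). One argument proves both parts.

**Lemma 2.1.**

*a) If $B$ and $C$ are d-separated by $A$, then a cut exists.*

*b) $C$ is AD-separated from $B$ by $A$ iff a one-way cut exists.*

*Proof.* Assume the separation in question. Consider moves between adjacent nodes of $W$. We allow an arc whose tail is outside $A$ to be traversed in both directions. In case b), we also allow every arc to be traversed from its tail to its head. Let $K$ be the set of nodes reachable from $B$ by allowed moves, and let $L=W\setminus K$. No allowed move leaves $K$. So if $K\cap C=\emptyset$, then $(K,L)$ is a cut, and in case b) it is one-way.

Suppose that $K\cap C\ne\emptyset$. Among the paths from $B$ to $C$ made of allowed moves, choose a path $\gamma$ with the fewest colliders. By the rules for moves, $\gamma$ can be blocked only by a collider $w\notin an(A)$. Since $w\in W$, a directed path $\pi$ leads from $w$ to $B\cup C$. It lies in $W$ and avoids $A$, so its arcs may be traversed in both directions.

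If $\pi$ ends in $C$, follow $\gamma$ until it first meets $\pi$, and then follow $\pi$. If $\pi$ ends in $B$, go backwards along $\pi$ to the last node of $\gamma$ that lies on $\pi$, and then follow $\gamma$. Either way we get a path of allowed moves from $B$ to $C$ that loses the collider $w$ and gains no new one. This contradicts the choice of $\gamma$.

For the converse in b), let $(K,L)$ be a one-way cut, and take a path from $B$ to $C$ with all its colliders in $an(A)$. From each of its nodes a directed path leads to a collider or to an endpoint, so the path lies in $W$. Its first node $v_i$ in $L$ satisfies $v_i\to v_{i-1}$ and $v_i\in A$. Since $v_i\notin B\cup C$, this node is inner, and the path is AD-blocked. ∎

## 3. Irrelevance and independence for credal sets

Let $\mathbf p$ be a set of strictly positive densities of $X_V$. For a non-empty event $F$, the generalized Bayes rule gives
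$$\mathbf p(X_B\mid F)=\{p(X_B\mid F):p\in\mathbf p\}.$$
We write $a$ and $c$ for instantiations of $X_A$ and $X_C$.

**Definition 3.1.** $C$ is *irrelevant to $B$ given $A$* in $\mathbf p$ if
$$\mathbf p(X_B\mid a,c)=\mathbf p(X_B\mid a)\quad\text{for all } a,c.$$
The sets $B$ and $C$ are *independent given $A$* if each is irrelevant to the other given $A$.

We use the word order of [2, 6]. In [1] the same equality is read as "$B$ is irrelevant to $C$", which makes no difference for independence.

We need one standard fact about the convex hull $\operatorname{ch}$.

**Lemma 3.1.** *If $\mathbf p=\operatorname{ch}\mathbf q$, then $\mathbf p(X_B\mid F)=\operatorname{ch}\mathbf q(X_B\mid F)$.*

*Proof.* Conditioning $\sum_i\lambda_ip_i$ on $F$ gives $\sum_i\mu_i\,p_i(\cdot\mid F)$, where $\mu_i$ is proportional to $\lambda_ip_i(F)$. Every probability vector $\mu$ arises in this way: take $\lambda_i$ proportional to $\mu_i/p_i(F)$. ∎

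## 4. Credal networks and their extensions

A *credal network* on $G$ assigns to every node $v$ and every instantiation $x_{pa(v)}$ a non-empty convex set $\mathbf p_v(x_{pa(v)})$ of densities of $X_v$. As in [1, Remark 3.1], all these densities are assumed to be strictly positive. We do not need the sets to be closed or finitely generated.

**Definition 4.1.** The *strong extension* $\mathbf p_S$ is the convex hull of the densities (1) with $\theta_v(\cdot\mid x_{pa(v)})\in\mathbf p_v(x_{pa(v)})$ for all $v$ and $x_{pa(v)}$.

In [1] the factors are attached one at a time, and a convex hull is taken after each step. This gives the same set, because multiplication by a fixed $\theta_v$ is linear.

**Definition 4.2.** Let $\sigma=(v_1,\dots,v_n)$ be an ordering of $V$ that is *consistent* with $G$, meaning that parents precede their children. The *$\sigma$-natural extension* is the set of positive densities $p$ such that
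$$p(X_{v_i}\mid x_{v_1},\dots,x_{v_{i-1}})\in\mathbf p_{v_i}(x_{pa(v_i)})\quad\text{for all } i \text{ and } x.$$
The *main natural extension* $\mathbf p_M$ is the intersection of these sets over all consistent orderings.

This is [1, Definitions 4.2 and 4.3] with the recursion written out.

Call a pair $(Y,v)$ *admissible* if $Y$ is ancestral, $v\notin Y$ and $pa(v)\subseteq Y$. This holds exactly when $Y$ is the set of predecessors of $v$ in some consistent ordering: list $Y$ first, then $v$, then the other nodes. Hence a positive density $p$ belongs to $\mathbf p_M$ iff
$$p(X_v\mid x_Y)\in\mathbf p_v(x_{pa(v)})\quad\text{for all admissible }(Y,v)\text{ and all }x_Y. \tag{2}$$

Now let $p\in\mathbf p_M$, let $(Y,v)$ be admissible, and let $F$ be a non-empty event determined by $X_Y$ on which $X_{pa(v)}=x_{pa(v)}$. Averaging (2) over the instantiations in $F$ and using convexity, we obtain
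$$p(X_v\mid F)\in\mathbf p_v(x_{pa(v)}). \tag{3}$$
In particular, it suffices to impose (2) when $Y$ is the set of all non-descendants of $v$. So $\mathbf p_M$ is the irrelevant natural extension [6, Eq. (9)].

Members of $\mathbf p_M$ can be built by specifying their marginals.

**Lemma 4.1.** *Suppose that a positive function $q_Y(x_Y)$ is given for every ancestral set $Y$, with $q_\emptyset=1$. Suppose also that, for all admissible $(Y,v)$ and all $x_Y$, the ratio $q_{Y\cup\{v\}}/q_Y$, as a function of $x_v$, belongs to $\mathbf p_v(x_{pa(v)})$. Then $q_V\in\mathbf p_M$, and the $q_Y$ are its marginals.*

*Proof.* The ratios are densities, so summing $q_{Y\cup\{v\}}$ over $x_v$ gives $q_Y$. Every ancestral $Y$ can be enlarged to $V$ by admissible additions of one node, so $q_Y$ is the marginal of $q_V$. The case $Y=\emptyset$ shows that $q_V$ has total mass one. The ratios are therefore the conditional densities in (2). ∎

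For example, suppose that each $\theta_v$ is chosen from $\mathbf p_v(x_{pa(v)})$ in a way that depends only on the values $x_u$ with $u<v$. Then the lemma gives
$$p=\prod_{v\in V}\theta_v\in\mathbf p_M,\qquad p(x_Y)=\prod_{v\in Y}\theta_v\quad\text{for ancestral }Y. \tag{4}$$

**Example 4.1** (the main natural extension does not preserve d-separation). Take the chain $1\to2\to3$ with values in $\{0,1\}$. Let $\mathbf p_1$ and both sets $\mathbf p_2(x_1)$ contain only the uniform density. Let both sets $\mathbf p_3(x_2)$ consist of the densities $\pi$ with $1/4\le\pi(1)\le3/4$. All lower probabilities are positive, and $\{1\}$ and $\{3\}$ are d-separated by $\{2\}$.

Every member of $\mathbf p_M$ makes $(X_1,X_2)$ uniform, so $\mathbf p_M(X_1\mid X_2=1)$ contains only the uniform density. Now put
$$p(x_1,x_2,x_3)=\begin{cases}3/16,&x_3=x_1,\\ 1/16,&x_3\ne x_1.\end{cases}$$
Here $(X_1,X_2)$ is uniform and $p(x_3\mid x_1,x_2)\in\{1/4,3/4\}$. The chain has only one consistent ordering, so $p\in\mathbf p_M$. But
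$$p(X_1=1\mid X_2=1,X_3=1)=3/4.$$
Thus $\{3\}$ is not irrelevant to $\{1\}$ given $\{2\}$. This is an instance of the failure of backward separation discussed in [9].

**Remark 4.1.** The faulty step in [1] comes just before its Theorem 5.1. There the arcs leaving the observed nodes are deleted, and the independence relation is asserted to be unchanged. Deleting arcs, however, can create new consistent orderings, and these impose new constraints. In Example 4.1, deleting $2\to3$ allows node 3 to precede node 1. This forces $p(X_1\mid x_3)$ to be uniform, which the original network does not require.

## 5. Separation for credal networks

We show that a cut suffices for the strong extension, and a one-way cut for the main natural extension.

**Proposition 5.1.** *If a cut exists, then $B$ and $C$ are independent given $A$ in $\mathbf p_S$.*

*Proof.* Let $(K,L)$ be a cut, and let $p$ be one of the products in Definition 4.1. By (4),
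$$p(x_W)=\prod_{v\in K}\theta_v(x_v\mid x_{pa(v)})\ \prod_{v\in L}\theta_v(x_v\mid x_{pa(v)}).$$
Once $x_A=a$ is fixed, the first product depends only on $x_{K\setminus A}$ and the second only on $x_{L\setminus A}$. Hence $p(X_B\mid a,c)=p(X_B\mid a)$. By Lemma 3.1, $\mathbf p_S(X_B\mid a,c)=\mathbf p_S(X_B\mid a)$. The same argument applies with $B$ and $C$ exchanged. ∎

In the main natural extension, an individual density need not factorize. So we replace it by another member of the extension that does factorize given $a$, and that gives the same answer about $B$. The new density uses the old one on those nodes of $K$ whose ancestors in $A\cap L$ agree with $a$, and fixed local densities on all other nodes.

**Proposition 5.2.** *If a one-way cut exists, then $C$ is irrelevant to $B$ given $A$ in $\mathbf p_M$.*

*Proof.* Let $(K,L)$ be a one-way cut. Fix $a$, $c$ and $p\in\mathbf p_M$, and choose any local densities $\theta_v(\cdot\mid x_{pa(v)})\in\mathbf p_v(x_{pa(v)})$. Let $E$ be either the event $a_{A\cap L}$ or the event $(a_{A\cap L},c)$. Both are determined by $X_L$. For an instantiation $x$, put
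$$T(x)=\{v\in K:\ x_u=a_u\text{ for all }u\in A\cap L\text{ with }u<v\},$$
and for ancestral $Y$ define
$$q_Y(x_Y)=p\big(x_{T(x)\cap Y}\mid E\big)\prod_{v\in Y\setminus T(x)}\theta_v(x_v\mid x_{pa(v)}). \tag{5}$$
Whether $v\in T(x)$ depends only on the values $x_u$ with $u<v$, so the right side is indeed a function of $x_Y$. It is positive, and $q_\emptyset=1$.

We check the hypothesis of Lemma 4.1. Let $(Y,v)$ be admissible and fix $x_Y$. This decides whether $v\in T(x)$. If $v\notin T(x)$, the ratio $q_{Y\cup\{v\}}/q_Y$ is $\theta_v(\cdot\mid x_{pa(v)})$, as required. If $v\in T(x)$, the ratio is $p(X_v\mid F)$, where $F$ is the intersection of the events $E$ and $x_{T(x)\cap Y}$. The pair $(L\cup Y,v)$ is admissible, and $F$ is determined by $X_{L\cup Y}$. Moreover, every parent $u$ of $v$ has the value $x_u$ on $F$:

- if $u\in K$, then $u\in T(x)\cap Y$, because every ancestor of $u$ is an ancestor of $v$;
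- if $u\in L$, then $u\in A$ by the definition of a cut, so $X_u=a_u$ on $E$, and $a_u=x_u$ because $v\in T(x)$.

By (3), the ratio belongs to $\mathbf p_v(x_{pa(v)})$. Hence $q=q_V\in\mathbf p_M$, and (5) gives its marginals.

If $x_A=a$, then $T(x)=K$, and so
$$q(x_W)=p(x_K\mid E)\prod_{v\in L}\theta_v(x_v\mid x_{pa(v)}).$$
Since $L$ is ancestral, the last product depends only on $x_L$. Therefore
$$q(X_B\mid a,c)=q(X_B\mid a)=p(X_B\mid E,a).$$
The first choice of $E$ now gives $\mathbf p_M(X_B\mid a)\subseteq\mathbf p_M(X_B\mid a,c)$, and the second gives the opposite inclusion. ∎

**Remark 5.1.** The idea of building an auxiliary joint distribution from selected local ones already appears in the proofs of De Bock and de Cooman [7, Appendix A], where it is combined with a separating hyperplane theorem. As we recall it, their marginalisation theorem in [8] likewise rests on extending a distribution from a subnetwork. We claim no priority for that idea. The point of (5) is that, applied directly to a member of $\mathbf p_M$, it gives the whole proof.

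Combining Lemma 2.1 with the two propositions, we obtain the corrected main result.

**Theorem 5.1.** *Consider a credal network with strictly positive local densities.*

*a) If $B$ and $C$ are d-separated by $A$, then they are independent given $A$ in the strong extension.*

*b) If $C$ is AD-separated from $B$ by $A$, then $C$ is irrelevant to $B$ given $A$ in the main natural extension. In particular, AD-separation in both directions implies independence.*

The next statement contains [1, Theorem 5.1]. That theorem assumes in addition that no arc leaves $A$, and that $V_2$ satisfies the same condition with respect to $A$ as $V_1$.

**Corollary 5.1.** *Let $V_1\supseteq B$ and $V_2\supseteq C$ be disjoint ancestral sets. Suppose that $u\in V_1$, $y\in A$ and $u\le y$ imply $y\in V_1$. Then $B$ and $C$ are independent given $A$ in both $\mathbf p_S$ and $\mathbf p_M$.*

*Proof.* Put $K=W\cap V_1$ and $L=W\setminus V_1$. No arc leads from $L$ to $K$, because $V_1$ is ancestral. Let $u\to v$ with $u\in K$ and $v\in W$, and choose $y\in A\cup B\cup C$ with $v\le y$. If $y\in C$, then $u\in V_2$, which is impossible. So $y\in A\cup B$, whence $y\in V_1$ and $v\in K$.

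Thus no arc joins $K$ and $L$. The partition is a one-way cut, and remains one when $B,C$ and $K,L$ are exchanged. Apply Propositions 5.1 and 5.2. ∎

This proof does not use Lemma 2.1. Also, in this case $T(x)=K$ for every $x$, so (5) is just a marginal of $p(\cdot\mid E)$ multiplied by fixed local densities.

It remains to show that nothing has been lost in part b) of Theorem 5.1.

**Theorem 5.2.** *On every directed acyclic graph there is a credal network, with three-valued variables and finitely generated local sets of strictly positive densities, such that for all $A,B,C$ the following holds: $C$ is irrelevant to $B$ given $A$ in $\mathbf p_M$ iff $C$ is AD-separated from $B$ by $A$.*

*Proof.* Let $\delta=1/(4n)$ and $0<\varepsilon\le\delta/2$. Let $\mathbf p_v(x_{pa(v)})$ consist of the densities $\pi$ on $\{0,1,2\}$ such that

- $\pi(i)\ge\varepsilon$ for all $i$;
- $\pi(0)\ge1-2\delta$ if all parents of $v$ have the value 0, which includes the case of no parents.

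By the chain rule, every $p\in\mathbf p_M$ gives the all-zero instantiation a probability of at least $(1-2\delta)^n\ge1/2$. Hence
$$p(X_B=0\mid X_A=0)\ge1/2\quad\text{for all }p\in\mathbf p_M, \tag{6}$$
where $X_Y=i$ means that every variable in $Y$ equals $i$.

Fix $A,B,C$ such that $C$ is not AD-separated from $B$ by $A$. We show that irrelevance fails for all sufficiently small $\varepsilon$. Since there are finitely many triples, this and Theorem 5.1 prove the claim.

Put $z_v=0$ for $v\in A$ and $z_v=1$ otherwise. Call $v$ *ready* in $x$ if $x_u=1$ for all $u\notin A$ with $u<v$. Let $\theta_v$ generate the value of $X_v$ according to Table 1, and put $p_0=\prod_v\theta_v$. This is a density that may have zeros.

**Table 1.** *The value of $X_v$ under $\theta_v$.*

| | all parents are 0 | some parent is not 0 |
|---|---|---|
| $v$ is ready | $z_v$ with probability $\delta$, otherwise 0 | $z_v$ |
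| $v$ is not ready | 0 | 2 |

Every node is ready in $z$, so $p_0(z)>0$. Hence the event $\{X_A=0,X_C=1\}$ has positive probability. We claim that
$$p_0(X_B=0\mid X_A=0,X_C=1)=0. \tag{7}$$

Suppose instead that $p_0(x)>0$ for some $x$ with $x_A=0$, $x_B=0$ and $x_C=1$. A node with the value 2 is not ready. Its children are then not ready either, and have a non-zero parent, so they too have the value 2. Since this value does not occur on $A\cup B\cup C$, it does not occur on $W$. Put
$$L=\{v\in W:\ v\text{ is ready and }x_v=z_v\}.$$
Equivalently, $L$ consists of the nodes $v\in W$ such that $x_u=1$ for all $u\notin A$ with $u\le v$. So $L$ is ancestral and disjoint from $B$. Only ready nodes take the value 1, so $C\subseteq L$.

Let $u\to v$ with $u\in L\setminus A$ and $v\in W$. Then $x_u=1$ and $x_v\ne2$, and Table 1 shows that $v\in L$. Thus $(W\setminus L,L)$ is a one-way cut. This contradicts Lemma 2.1 b), and (7) is proved.

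Finally, put $\theta_v^\varepsilon=(1-3\varepsilon)\theta_v+\varepsilon$. These densities belong to the local sets, because $(1-3\varepsilon)(1-\delta)+\varepsilon\ge1-2\delta$. By (4), $p_\varepsilon=\prod_v\theta_v^\varepsilon\in\mathbf p_M$. As $\varepsilon\to0$ we have $p_\varepsilon\to p_0$, so by (7),
$$p_\varepsilon(X_B=0\mid X_A=0,X_C=1)<1/2$$
for all small $\varepsilon$. In view of (6), $C$ is not irrelevant to $B$ given $A$. ∎

We can now say exactly when the statement of [1] holds. Call $G$ *transitive* if $u\to w\to v$ implies $u\to v$.

**Corollary 5.2.** *D-separation implies independence in the main natural extension of every credal network on $G$ with strictly positive local densities iff $G$ is transitive.*

*Proof.* Let $G$ be transitive, and suppose that some path from $B$ to $C$ is not AD-blocked. Take a shortest such path. It contains no chain $v_{i-1}\to v_i\to v_{i+1}$ or $v_{i-1}\leftarrow v_i\leftarrow v_{i+1}$. Indeed, a single arc could replace the chain without changing the directions of the arcs at the remaining nodes. So every inner non-collider $v_i$ satisfies $v_i\to v_{i-1}$, and hence lies outside $A$. The path is therefore not d-blocked. Thus d-separation implies AD-separation, in both directions by symmetry, and Theorem 5.1 b) applies.

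Conversely, suppose that $u\to w\to v$, but $u$ is not a parent of $v$. Put $A=pa(v)$. For $B=\{v\}$ and $C=\{u\}$, the partition $(\{v\},W\setminus\{v\})$ is a one-way cut, so $\{u\}$ and $\{v\}$ are d-separated by $A$. For $B=\{u\}$ and $C=\{v\}$, however, the path $u\to w\to v$ is not AD-blocked. In the network of Theorem 5.2, $\{v\}$ is therefore not irrelevant to $\{u\}$ given $A$. ∎

## 6. Concluding remarks

For strictly positive credal networks, both separation properties come from a partition of the ancestors of the variables involved. For the strong extension, arcs with an observed tail may cross this partition in either direction. For the main natural extension, they may cross only towards the side that contains the queried variables.

It follows that Algorithm 1 of [1], which tests d-separation, is a valid independence test for the strong extension, but not in general for the main natural extension. For the latter, the reachability search in case b) of Lemma 2.1 can be used instead. It also follows that the main natural extension is not, in general, the largest credal set that preserves d-separation, so the problem of describing that set is not solved by the formula in [1]. We have not determined whether Theorem 5.2 holds with binary variables.

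## References

[1] A. G. Bronevich and I. N. Rozenberg. "D-separation for the strong extension and the main natural extension of a credal network". In: *Proceedings of the Fourteenth International Symposium on Imprecise Probabilities: Theories and Applications*. PMLR 290, 2025, pp. 23–32.

[2] F. G. Cozman. "Irrelevance and independence relations in quasi-Bayesian networks". In: *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*. 1998, pp. 89–96. arXiv:1301.7368.

[3] F. G. Cozman. "Credal networks". In: *Artificial Intelligence* 120.2 (2000), pp. 199–233.

[4] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

[5] J. De Bock. *Credal Networks under Epistemic Irrelevance: Theory and Algorithms*. PhD thesis, Ghent University, 2015.

[6] J. De Bock. "Credal networks under epistemic irrelevance". In: *International Journal of Approximate Reasoning* 85 (2017), pp. 107–138. arXiv:1701.08661.

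[7] J. De Bock and G. de Cooman. "Credal nets under epistemic irrelevance". 2012. arXiv:1208.1136.

[8] J. De Bock and G. de Cooman. "Credal networks under epistemic irrelevance: The sets of desirable gambles approach". In: *International Journal of Approximate Reasoning* 56 (2015), pp. 178–207.

[9] G. de Cooman, F. Hermans, A. Antonucci, and M. Zaffalon. "Epistemic irrelevance in credal nets: The case of imprecise Markov trees". In: *International Journal of Approximate Reasoning* 51.9 (2010), pp. 1029–1052. arXiv:1008.2514.

[10] S. Moral. "Epistemic irrelevance on sets of desirable gambles". In: *Annals of Mathematics and Artificial Intelligence* 45 (2005), pp. 197–214.

[11] T. Verma and J. Pearl. "Causal networks: semantics and expressiveness". In: *Uncertainty in Artificial Intelligence*. North-Holland, 1990, pp. 69–76.
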